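\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wb}{\bar W}
\newcommand{\Hb}{\bar H}
\newcommand{\Ut}{\tilde U}
\newcommand{\Vt}{\tilde V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{The Implicit Dictionary Prior of Multiplicative Updates for Sparse Non-Negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider multiplicative updates for sparse non-negative matrix factorization (S-NMF) with a sparsity-promoting prior on the codes $H$ and a flat prior on the dictionary $W$. Rescaling can make the penalty arbitrarily small, and it has no effect on the optimal cost. We ask which factorization the updates compute, and find that the vanishing penalty still governs the answer. The iterates always diverge. When their normalized versions converge, we give the exact rate of divergence. Under a regularity condition, we show that the algorithm supplies the missing prior itself: the limit is stationary for a problem with a weighted $\ell_1$ penalty on $W$, whatever the regularization strength. As a result, the reweighted $\ell_1$ and reweighted $\ell_2$ algorithms have opposite effects. The first forces zeros into the codes, while the second forces a zero into every atom of the dictionary. We prove a local converse for any number of atoms. For two atoms we prove that every run which fits the data converges. Reweighted $\ell_2$ then returns codes with no zeros, even when started next to the sparsest ones.
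\end{abstract}
\end{frontmatter}

\section{Introduction}
Non-negative matrix factorization (NMF) approximates a data matrix $X\in\R_+^{d\times m}$ by the product of a dictionary $W\in\R_+^{d\times n}$ and a matrix of codes $H\in\R_+^{n\times m}$. Many factorizations may fit equally well, especially when $n>d$, and S-NMF tries to choose among them by penalizing $H$. Fedorov et al.\ \cite{fedorov} derived a family of S-NMF algorithms from rectified power exponential scale mixture priors. With a prior of power function form on $H$ and a flat prior on $W$, their objective can be written as
\begin{equation}\label{eq:L}
L(W,H)=\underbrace{\tfrac12\|X-WH\|_F^2}_{f(W,H)}+\sum_{k,j}\phi(H_{kj}),\qquad
\phi(h)=\frac{\kappa\tau}{z}\log\Big(1+\frac{h^z}{\tau}\Big).
\end{equation}
With one inner iteration, their Algorithm 2 consists of the multiplicative update rules (MUR's)
\begin{equation}\label{eq:mur}
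\begin{split}
W^{t+1}&=W^t\odot\frac{X(H^t)^T}{W^tH^t(H^t)^T},\\
H^{t+1}&=H^t\odot\frac{(W^{t+1})^TX}{(W^{t+1})^TW^{t+1}H^t+\phi'(H^t)}.
\end{split}
\end{equation}
The choice $z=1$ is reweighted $\ell_1$ S-NMF and comes from a rectified generalized double Pareto prior. The choice $z=2$ is reweighted $\ell_2$ S-NMF and comes from a rectified Student's-t prior. In both cases $\kappa=z\lambda(\tau+1)/\tau$, where $\lambda$ is the regularization parameter of \cite{fedorov}. Letting $\tau\to\infty$ with $z=1$ gives Hoyer's update of $H$ \cite{hoyer}, and $\kappa=0$ gives the algorithm of Lee and Seung \cite{lee}. It is shown in \cite{fedorov} that \eqref{eq:mur} does not increase $L$, and the limiting behavior is left undetermined.

Minimizing an objective like \eqref{eq:L} is known to be ill-posed. Replacing $(W,H)$ by $(cW,H/c)$ with $c>1$ lowers the penalty and keeps the fit, so there is no minimizer \cite{hoyer,marmin}. Cohen and Leplat \cite[Proposition 1]{cohen} show, for general scale-invariant models with homogeneous penalties, that the infimum is that of the unpenalized problem. The usual response is to change the problem, by normalizing $W$ \cite{hoyer,eggert,leroux,marmin} or by penalizing it \cite{fedorov,cohen,zhao}, and the available convergence guarantees concern these changed problems. None of this says what \eqref{eq:mur} does. Since the scale of an atom carries no information, it is natural to ask: \emph{up to scale, which factorization does \eqref{eq:mur} compute, and is it sparse?} We are not aware of earlier work on this question.

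It turns out that the penalty decays like $1/t$. This is fast enough to leave no bias in the fit. However, $\sum 1/t$ diverges, so the penalty has unlimited time to move the iterates among factorizations with the same product. Where it moves them depends on $z$ and on the multiplicative form of the update.

Two lines of work are related in spirit. Diverging gradient iterates for classification losses have limit directions that solve a Karush-Kuhn-Tucker (KKT) system \cite{gunasekar,lyu}. A small perturbation of a gradient flow causes a slow drift along a manifold of minimizers \cite{katzenberger}, which Boursier et al.\ \cite{boursier} analyze for weight decay of vanishing strength on all parameters. We borrow both viewpoints, but those theorems do not apply here. The iteration \eqref{eq:mur} is discrete and alternating, its regularization strength is fixed, and its limits lie on the boundary of the orthant, where multiplicative steps degenerate.

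\subsection{Contributions of the Paper}
\begin{itemize}
\item The iterates \eqref{eq:mur} are shown to have no limit point. If they converge up to scale, exact asymptotics are given for $W^t$, $H^t$ and $L$ (Theorem \ref{thm:rate}).
\item Regular limits are shown to be stationary for a problem that contains a weighted $\ell_1$ penalty on $W$ and does not involve $\kappa$ or $\tau$ (Theorem \ref{thm:prior}). A local converse is proved, with exact convergence exponents (Theorem \ref{thm:vertex}).
\item It is deduced that reweighted $\ell_1$ puts zeros in $H$, whereas reweighted $\ell_2$ puts a zero in every column of $W$. This holds in all dimensions, including $n>d$ (Theorem \ref{thm:zeros}).
\item For two atoms, every run that fits the data is shown to converge, and the two algorithms reach opposite extremes of the solution set (Theorem \ref{thm:two}).
\end{itemize}

\subsection{Notation}
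The $k$'th column of $W$ is the atom $w_k$, and $h_k$ is the $k$'th \emph{row} of $H$, written as a column vector. The same convention gives $u_k,v_k$ for a pair $(U,V)$. The $j$'th column of $X$ is $X_j$. The product $\odot$, fractions, inequalities, $\exp$, $\log$ and the power $H^{\circ p}$ act entrywise, with $0^0=1$. We write $\one$ for the all-ones vector, $E_{kl}$ for the matrix units, and $\Delta y^t=y^{t+1}-y^t$. Positive constants $c,C$ may change from line to line.

\section{Problem Specification}\label{sec:spec}
Throughout, $X>0$, $1\le z\le2$, $\kappa>0$, $0<\tau\le\infty$, and $\rho=\min(d,m,n)\ge2$. A \emph{run} is a sequence \eqref{eq:mur} with $W^0,H^0>0$, and $L_t=L(W^t,H^t)$. We allow any positive start, because the all-ones start listed in \cite{fedorov} keeps all atoms equal forever.

A \emph{factorization} is a pair $W,H\ge0$ in which every $w_k$ and $h_k$ is non-zero. It is \emph{exact} if $WH=X$ and has \emph{full rank} if $\rank WH=\rho$. Its rescalings are the pairs $(WD,D^{-1}H)$ with $D$ positive diagonal. Exactly one rescaling is \emph{normalized}, meaning $\|h_k\|_z=1$ for all $k$. Exactly one is \emph{balanced}, meaning
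\[
\|h_k\|_z^z=w_k^TXh_k\quad\text{for all }k.
\]
Let $(U^t,V^t)$ be the normalized rescaling of $(W^t,H^t)$. It serves only to describe the run and is not fed back into \eqref{eq:mur}. We say that a run \emph{converges to} a factorization if $(U^t,V^t)$ tends to the normalized rescaling of that factorization.

The directions that preserve the product to first order form the space
\[
\T(W,H)=\{(A,B):AH+WB=0\},
\]
which also underlies the rigidity theory of NMF \cite{krone}. Near a full-rank pair, the product map is a submersion onto the manifold of matrices of rank $\rho$. Hence $\T$ has constant dimension there, and its orthogonal projector is smooth.

A full-rank factorization is \emph{independent} if an element of $\T$ can be given arbitrary values at the positions where $(W,H)$ is zero. An independent factorization is a \emph{vertex} if the only elements of $\T$ that vanish at all these positions are $(WD,-DH)$ with $D$ diagonal. Finally, a run is \emph{regular} if it converges to a full-rank factorization and one of the following holds:
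\begin{itemize}
\item[(R1)] The limit is independent.
\item[(R2)] The sequence $(U^t,V^t)$ has finite length, and at the limit some element of $\T$ is positive at every zero position.
\end{itemize}
The conditions on the limit are the linear independence and Mangasarian--Fromovitz constraint qualifications. They are mild in the cases that concern us.

\begin{proposition}\label{prop:generic}
(a) For almost every $X$, and also for almost every $X$ of rank $\rho$, every full-rank factorization with $\nabla f=0$ is independent.

(b) For every $X$, if a run converges to a factorization with $W>0$ or $H>0$, then $\nabla f=0$ there and some element of $\T$ is positive at every zero position.
\end{proposition}
\begin{proof} See \ref{app:generic}. \end{proof}

\section{Analysis}
We first describe the scale of the iterates, then the factorizations to which they can converge, and then two settings in which convergence can be proved.

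\subsection{Divergence of the Iterates}
\begin{theorem}\label{thm:rate}
(a) In every run, $H^t\to0$ and $\|W^t\|_F\to\infty$.

(b) Let a run converge to a factorization with balanced rescaling $(\Wb,\Hb)$. Then $(\Wb,\Hb)$ is a KKT point of $\min_{W,H\ge0}f$, and
\[
(z\kappa t)^{-1/z}W^t\to\Wb,\qquad (z\kappa t)^{1/z}H^t\to\Hb,\qquad
L_t-f(\Wb,\Hb)\sim\frac{\|\Wb\Hb\|_F^2}{z^2\,t}.
\]
\end{theorem}
\begin{proof} See \ref{app:rate}. \end{proof}

The last formula contains neither $\kappa$ nor $\tau$. A stronger penalty shrinks $H$ faster by exactly the amount that cancels its extra strength.

\subsection{The Implicit Prior on $W$}
The next theorem is the main result. Among the factorizations with a given product, it singles out those that a regular run can select.

\begin{theorem}\label{thm:prior}
Let $(\Wb,\Hb)$ be the balanced limit of a regular run. Then $\nabla f(\Wb,\Hb)=0$, and $(\Wb,\Hb)$ is a KKT point of
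\begin{equation}\label{eq:implicit}
\min_{W,H\ge0}\ \frac1z\sum_{k,j}H_{kj}^z+\sum_{i,k}(X\Hb^T)_{ik}W_{ik}
\quad\text{subject to}\quad WH=\Wb\Hb.
\end{equation}
That is, for some $\Theta\in\R^{d\times m}$ the matrices
\begin{equation}\label{eq:kkt}
\Lambda=(X-\Theta)\Hb^T,\qquad \Gamma=\Hb^{\circ(z-1)}-\Wb^T\Theta
\end{equation}
are non-negative and satisfy $\Lambda\odot\Wb=0$ and $\Gamma\odot\Hb=0$.
\end{theorem}
\begin{proof} See \ref{app:prior}. \end{proof}

In Bayesian terms, the algorithm changes both priors. The scale mixture on $H$ loses its heavy tail and becomes a single power exponential. The flat prior on $W$ becomes an exponential prior with rates $X\Hb^T$. These rates depend on the limit, so \eqref{eq:implicit} is a self-consistency condition and not a fixed optimization problem.

By convexity, the conditions on $\Gamma$ imply that each column of $\Hb$ has minimum $\ell_z$ norm among the non-negative codes with the same reconstruction under $\Wb$. For an overcomplete dictionary, the limit codes of reweighted $\ell_1$ are therefore basis pursuit solutions, and those of reweighted $\ell_2$ are minimum energy solutions.

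\subsection{Location of the Zeros}
For $z=2$, the only $\ell_1$ term in \eqref{eq:implicit} acts on the factor that the user did not penalize. This has the following consequence.

\begin{theorem}\label{thm:zeros}
Let $(\Wb,\Hb)$ be the limit of a regular run. If $z=1$, then $\Hb$ has a zero entry. If $z=2$, then every column of $\Wb$ has a zero entry.
\end{theorem}
\begin{proof} See \ref{app:zeros}. \end{proof}

\begin{corollary}\label{cor:never}
For almost every $X$, and for almost every $X$ of rank $\rho$, the following holds for all $\kappa$, $\tau$ and all starts. Reweighted $\ell_2$ never converges to a full-rank factorization with $W>0$, and reweighted $\ell_1$ never converges to one with $H>0$. For every $X$, the same is true of all runs in which $(U^t,V^t)$ has finite length.
\end{corollary}
\begin{proof}
Such a run would be regular by Proposition \ref{prop:generic}, contrary to Theorem \ref{thm:zeros}.
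\end{proof}

\subsection{Convergence to a Vertex}
At a balanced vertex, the derivative of the objective in \eqref{eq:implicit} vanishes on the directions $(\Wb D,-D\Hb)$. On $\T$, it is therefore a unique linear combination of the coordinates at the zero positions. In other words, \eqref{eq:kkt} determines unique multipliers $\Lambda,\Gamma$, of either sign, supported on the zero positions. Apart from borderline cases, their signs decide whether the vertex is computed.

\begin{theorem}\label{thm:vertex}
Let $(\Wb,\Hb)$ be an exact, balanced vertex. If one of its multipliers is negative, no run converges to it. If the multipliers at all zero positions are positive, then all runs from a non-empty open set of starts converge to it. At the zero positions, these runs satisfy
\[
\frac{\log U^t_{ik}}{\log t}\to-\frac{\Lambda_{ik}}{z(X\Hb^T)_{ik}},\qquad
\frac{\log V^t_{kj}}{\log t}\to-\frac{\Gamma_{kj}}{z(\Wb^TX)_{kj}}.
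\]
\end{theorem}
\begin{proof} See \ref{app:vertex}. \end{proof}

\subsection{Convergence with Two Atoms}
Let $n=\rank X=2$. Up to scale and order, the exact factorizations form a rectangle \cite{lawton}. At one corner is the \emph{inner} factorization, whose atoms are the two extreme columns of $X$ and whose codes are the sparsest possible. At the opposite corner is the \emph{outer} factorization, whose atoms span the whole non-negative part of the column space of $X$ and whose codes have no zeros. The next result does not assume that the run converges.

\begin{theorem}\label{thm:two}
Let $n=\rank X=2$ and $d,m\ge3$, and let no two rows and no two columns of $X$ be proportional. Consider any run with $W^tH^t\to X$.

(a) If $z=2$, the run converges to the outer factorization.

(b) If $z=1$ and the columns of $X$ have equal $\ell_2$ norms, the run converges to the inner factorization.

Moreover, there is $\varepsilon_0>0$, depending only on $X$ and $z$, such that $W^tH^t\to X$ whenever $L_t<\varepsilon_0$ for some $t$.
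\end{theorem}
\begin{proof} See \ref{app:two}. \end{proof}

In particular, start reweighted $\ell_2$ as close as desired to the sparsest factorization, with any sufficiently small $\lambda>0$. It will cross the whole solution set and return codes without a single zero.

\section{Examples}
The same contrast occurs for every number of atoms. Let $X$ have linearly independent columns and let $n=m$. Then $X=X\cdot I$ is an exact vertex with one non-zero per code. Since its dictionary is positive, $\Lambda=0$ and $\Theta=X$. For comparison, we also use the data
\begin{equation}\label{eq:example}
X=W_\star H_\star,\qquad W_\star=\begin{pmatrix}I\\ \one^T\end{pmatrix}\in\R^{(n+1)\times n},\qquad H_\star=I+\one\one^T,
\end{equation}
for which $(W_\star,H_\star)$ is a second exact vertex, with fully dense codes.

\subsection{Reweighted $\ell_2$}
At $X\cdot I$ we have $\Gamma_{kj}=-\bar w_k^TX_j<0$ for $k\ne j$, so no run converges to the sparsest factorization. For \eqref{eq:example}, the balanced pair is $(W_\star/\gamma,\gamma H_\star)$ with $\gamma^2=(n^2+3n+4)/(n+3)$. Here $\Gamma=0$, and \eqref{eq:kkt} gives $\Wb^T\Lambda=(\gamma^2-1)(\one\one^T-I)$. All multipliers at zero positions are positive, so an open set of starts converges to the dense codes $H_\star$.

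\subsection{Reweighted $\ell_1$}
At $X\cdot I$ the balanced atoms are $X_k/\|X_k\|_2^2$, so $\Gamma_{kj}=1-X_k^TX_j/\|X_k\|_2^2$. The sparsest factorization attracts an open set of starts if $X_k^TX_j<\|X_k\|_2^2$ for all $j\ne k$, and it is never reached if one of these inequalities is strictly reversed. The condition holds for columns of equal norm, and so for \eqref{eq:example}. By Theorem \ref{thm:zeros}, no run converges to $(W_\star,H_\star)$.

\section{Conclusion}
A penalty that does not affect the optimal cost of S-NMF still governs the output of its MUR's. The updates add a weighted $\ell_1$ penalty on the dictionary, and under a Student's-t prior on the codes it is the dictionary that is forced to have zeros. This does not conflict with the sparsity theorem of \cite{fedorov}, which fixes $W$ and, for $z=2$, lets $\tau\to0$.

Our results are asymptotic and concern the iteration \eqref{eq:mur}. They do not cover the variant that renormalizes $W$ at every step, as in the face experiment of \cite{fedorov}. For $n>2$ we have proved convergence only near vertices. Whether every run converges up to scale remains open.

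\appendix
\section{Preliminary Estimates}\label{app:prelim}
We omit the index $t$ where possible. Set
\begin{gather*}
a=\log\frac{W^{t+1}}{W^t},\quad b=\log\frac{H^{t+1}}{H^t},\quad \Ut=U\odot e^a,\quad \Vt=V\odot e^b,\\
q_k=\kappa\|h_k^t\|_z^z,\quad s_k=-\log\|\tilde v_k\|_z,\quad \ell^2=2(L_t-L_{t+1}),
\end{gather*}
and $|q|=\sum_kq_k$. Then
\begin{equation}\label{eq:incr}
\Delta\log U_{ik}=a_{ik}-s_k,\quad \Delta\log V_{kj}=b_{kj}+s_k,\quad \Delta\log q_k=-zs_k.
\end{equation}
With $\psi_{kj}=q_kV_{kj}^{z-1}/(1+H_{kj}^z/\tau)=q_kV_{kj}^{z-1}+O(q_k^2)$, the updates read
\begin{equation}\label{eq:upd}
XV^T\odot e^{-a}=UVV^T,\qquad \Ut^TX\odot e^{-b}=\Ut^T\Ut V+\psi .
\end{equation}
(Matrix products are taken before $\odot$.) Pairing these equations with any $(A,B)\in\T(\Ut,V)$ cancels the residual and gives the exact identity
\begin{multline}\label{eq:star}
\ip{XV^T\odot(1-e^{-a})}{A}+\ip{\Ut^TX\odot(1-e^{-b})}{B}\\
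-\ip{(\Ut-U)V}{AV}+\ip{\psi}{B}=0 .
\end{multline}
We also use the inequality of Lee and Seung \cite{lee}, and its analog for $V$:
\begin{equation}\label{eq:ls}
\|(U\odot\xi)V\|_F^2\le\ip{U\odot UVV^T}{\xi\odot\xi}.
\end{equation}
It follows from $2\xi_{ik}\xi_{il}\le\xi_{ik}^2+\xi_{il}^2$. Finally, let $\chi(x)=e^{-x}(e^x-1)^2\ge x^2$ and
\[
\mathcal D(U,V)^2=\ip{U}{(\nabla_Uf)^{\circ2}}+\ip{V}{(\nabla_Vf)^{\circ2}} .
\]

\begin{lemma}\label{lem:steps}
In every run,
\begin{equation}\label{eq:descent}
\ip{U\odot XV^T}{\chi(a)}+\ip{V\odot\Ut^TX}{\chi(b)}\le\ell^2,
\end{equation}
and $|q|=O(\ell)$. If the norms $\|u_k\|$ are bounded below and $\ell$ is small, then $\Ut-U$, $\Vt-V$, $s$, $\Delta U$, $\Delta V$ and $\mathcal D(U,V)$ are $O(\ell)$. So are $a$ and $b$ at positions where $(U,V)$ is bounded below. The constants depend on the run only through these lower bounds and an upper bound on $L_t$.
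\end{lemma}
\begin{proof}
Since $z\le2$, $\phi(h)$ is concave in $h^2$. Thus $\phi(h+\delta)\le\phi(h)+\phi'(h)\delta+\phi'(h)\delta^2/(2h)$. Let $N$ be the denominator of the $H$ update, so that $\nabla_HL=-N\odot\Delta H/H$. Together with \eqref{eq:ls}, this shows that the $H$ update lowers $2L$ by at least $\sum N_{kj}(\Delta H_{kj})^2/H_{kj}$, which is the second term of \eqref{eq:descent}. The $W$ update gives the first term in the same way.

Let $Y=UV$, $\tilde Y=\Ut V$ and $Q=\ip{H}{\phi'(H)}$. These are bounded, because $L$ does not increase and $h\phi'(h)\le z\phi(h)$. By \eqref{eq:ls} and \eqref{eq:descent}, $\|\tilde Y-Y\|_F\le\ell$. By \eqref{eq:upd}, \eqref{eq:descent} and the Cauchy--Schwarz inequality,
\[
|\ip{Y}{Y-X}|\le\|Y\|_F\,\ell,\qquad |\ip{\tilde Y}{\tilde Y-X}+Q|\le(\|\tilde Y\|_F^2+Q)^{1/2}\ell .
\]
Hence $Q=O(\ell)$. Since $H$ is bounded, $|q|\le CQ$.

The rows of $V$ have unit norm, so $U$ and $\Ut$ are bounded and $XV^T\ge c$. Now $(\Ut-U)^{\circ2}=\Ut\odot U\odot\chi(a)=O(\ell^2)$. Under the additional hypothesis, $\Ut^TX\ge c$, and $\Vt$ is bounded because $\Ut\Vt=W^{t+1}H^{t+1}$. The same argument gives $\Vt-V=O(\ell)$, and the bounds on $s$, $\Delta U$, $\Delta V$, $a$ and $b$ follow. For $\mathcal D$, note that $\nabla_Uf=XV^T\odot(e^{-a}-1)$ and $\nabla_Vf=\Ut^TX\odot(e^{-b}-1)+O(\ell)$. Then use $(e^{-x}-1)^2=e^{-x}\chi(x)$, where $e^{-a}$ and $e^{-b}$ are bounded by \eqref{eq:upd}.
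\end{proof}

At a normalized KKT point $(U,V)$ of $f$ with non-zero atoms, define
\[
G=U^TU,\quad P=VV^T,\quad \nu_k=u_k^TXv_k,\quad \Omega=2\diag(\nu)-G\odot P .
\]
Complementarity gives $(G\odot P)\one=\nu$. Therefore $\Omega\one=\nu$ and $\Omega\succeq\diag(\nu)\succ0$. We write $\|y\|_\Omega^2=y^T\Omega y$.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
(a) Since $\sum\ell_t^2<\infty$, Lemma \ref{lem:steps} gives $q^t\to0$, that is, $H^t\to0$. Summing the entries of $\Ut\odot UVV^T=U\odot XV^T$ gives $\ip{\tilde Y}{Y}=\ip{X}{Y}$. So some entry of $\tilde Y=W^{t+1}H^t$ is at least $\min X_{ij}$, and $\|W^t\|_F\to\infty$.

(b) Let $(U^*,V^*)$ be the normalized limit and $f^*$ its cost. By \eqref{eq:upd}, $e^{-a}$ and $e^{-b}$ converge. By \eqref{eq:incr} and $s\to0$, their limits are at least $1$, with equality at positive entries of $(U^*,V^*)$. These are the KKT conditions. Below, $\nu$ and $\Omega$ refer to the limit.

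\emph{Step 1: a first rate.} The \L ojasiewicz inequality states that a real-analytic function $F$ satisfies $|F-F(x^*)|^\vartheta\le C\|\nabla F\|$ near any point $x^*$, for some $\vartheta\in(0,1)$; see \cite{absil} for its use in descent methods. Apply it to $f$ as a polynomial in the square roots of the entries. The gradient norm is then $2\mathcal D$, so
\begin{equation}\label{eq:loj}
|f(U^t,V^t)-f^*|=O(\ell_t^{1/\vartheta}).
\end{equation}
The penalty is at most $|q|/z=O(\ell_t)$. Hence $(L_t-f^*)^2\le C(L_t-L_{t+1})$, which gives $L_t-f^*=O(1/t)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
\sum_{i=t}^{2t}\ell_i=O(1),\qquad \sum_{t\le T}\ell_t=O(\log T).
\end{equation}
On $[t,2t]$, the sum of $q_k$ and the variation of $\log q_k$ are therefore bounded. Thus $q^t=O(1/t)$.

\emph{Step 2: the scales.} Take $(A,B)=(\Ut E_{kk},-E_{kk}V)$ in \eqref{eq:star}. Since $\Ut\odot(1-e^{-a})=\Ut-U$ and $V\odot(1-e^{-b})=\Vt-V-V\odot\chi(b)$, we get
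\[
(\tilde u_k-u_k)^TXv_k-u_k^TX(\tilde v_k-v_k)-\ip{(\Ut-U)V}{u_kv_k^T}=q_k+O(\ell^2).
\]
Substitute $\tilde u_l-u_l=\Delta u_l+s_lu_l+O(\ell^2)$ and $\tilde v_k-v_k=\Delta v_k-s_kv_k+O(\ell^2)$, and replace the coefficients by their limits. The result is
\[
\Omega s^t=q^t+\Delta\iota^t+o(\ell_t),
\]
where $\iota^t$ is a fixed linear function of $(U^t,V^t)$ and so converges. For $y^t=\log(ztq^t/\nu)$ this becomes
\[
\Delta y^t=\frac1t\,\Omega^{-1}\big(\nu\odot(\one-e^{y^t})\big)+\epsilon^t .
\]
By \eqref{eq:length}, the sums of $\epsilon$ over subintervals of $[t,2t]$ tend to $0$ uniformly.

We now compare with an ODE, as in stochastic approximation \cite{benaim}. The sequence $y^t$ is bounded above, and on sets bounded above the field $y'=\Omega^{-1}(\nu\odot(\one-e^y))$ is bounded and Lipschitz. By Gronwall's inequality, for $t\le i\le2t$ the point $y^i$ is uniformly within $o(1)$ of the solution started at $y^t$, taken at time $\log(i/t)$. Along solutions,
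\[
\tfrac12(\|y\|_\Omega^2)'=-\sum_k\nu_ky_k(e^{y_k}-1)\le-c\|y\|_\Omega\min(1,\|y\|_\Omega).
\]
Hence $\|y^{2t}\|_\Omega\le\|y^t\|_\Omega-c\min(1,\|y^t\|_\Omega)+o(1)$, and $\|y^i\|_\Omega\le\|y^t\|_\Omega+o(1)$ for $t\le i\le 2t$. The first bound gives $y^t\to0$ along powers of two, and the second extends this to all $t$. So
\begin{equation}\label{eq:q}
q_k^t\sim\nu_k/(zt),
\end{equation}
which gives the limits of $W^t$ and $H^t$.

\emph{Step 3: the objective.} The penalty is asymptotic to $|q^t|/z\sim\|U^*V^*\|_F^2/(z^2t)$. Fix $\varepsilon>0$. By Step 1, every late interval $[t,(1+\varepsilon)t]$ contains an index with $\ell=O(1/t)$, and at that index \eqref{eq:loj} is $o(1/t)$. Since $L_t$ is monotone and $\varepsilon$ is arbitrary, the last claim follows. \qed

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}
(a) Let $\mathcal M$ be the manifold of $d\times m$ matrices of rank $\rho$. The full-rank factorizations with a given zero pattern form an open subset of a coordinate subspace, which the product maps smoothly into $\mathcal M$. A factorization is independent exactly when it is a regular point of this map. Indeed, both statements say that any change at the zero positions can be offset, to first order, at the other positions. By Sard's theorem, the critical values for all patterns form a null set $\mathcal Z\subset\mathcal M$.

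If $\nabla f=0$, then $X-WH$ is normal to $\mathcal M$ at $WH$. So the exceptional $X$ lie in the image, under $(Y,R)\mapsto Y+R$, of the part of the normal bundle over $\mathcal Z$. That part is a null subset of a manifold of dimension $dm$, and its image is null. Also $\rank X=\rho+\rank(X-WH)$, so an exceptional $X$ of rank $\rho$ lies in $\mathcal Z$.

(b) By Theorem \ref{thm:rate}, the limit is a KKT point. Hence $WHH^T\ge XH^T>0$ and $W^TWH\ge W^TX>0$, so $W$ has no zero row and $H$ has no zero column. One of the directions $\pm(-W\one\one^T,\one\one^TH)\in\T$ is then positive at every zero position. Now $\nabla f$ is orthogonal to $\T$, non-negative, and supported on the zero positions. So $\nabla f=0$. \qed

\section{Proof of Theorem \ref{thm:prior}}\label{app:prior}
Let $(U^*,V^*)$ be the normalized limit and $\mathcal N$ its set of zero positions. Under (R1) or (R2), some $(A,B)\in\T(U^*,V^*)$ is positive on $\mathcal N$. As at the end of \ref{app:generic}, this forces $\nabla f=0$. Define
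\begin{equation}\label{eq:J}
J(A,B)=\ip{XV^{*T}}{A}+\ip{\diag(\nu)(V^*)^{\circ(z-1)}}{B}.
\end{equation}
With $D=\diag(\nu)^{1/z}$ we have $(\Wb,\Hb)=(U^*D^{-1},DV^*)$, and $J(A,B)$ is the derivative of the objective of \eqref{eq:implicit} in the direction $(AD^{-1},DB)$. It suffices to prove $J(A,B)\ge0$ for every $(A,B)\in\T$ that is positive on $\mathcal N$. By continuity the same then holds for directions that are non-negative on $\mathcal N$, and Farkas' lemma gives \eqref{eq:kkt}.

\emph{Step 1: moving test directions.} We choose $(A^t,B^t)\in\T(\Ut^t,V^t)$ tending to $(A,B)$. Let $c_e^t$ be the entry of $(XV^T\odot A^t,\ \Ut^TX\odot B^t)$ at position $e$. We require that $c^t_e$ have finite total variation for $e\in\mathcal N$. Under (R1), the restriction map $\T\to\R^{\mathcal N}$ stays surjective near the limit, with a bounded right inverse, so these $c_e^t$ can be made constant for large $t$. Under (R2), take the orthogonal projection of $(A,B)$. Since $U^*V^*V^{*T}>0$, both $\Ut^t$ and this projection are smooth functions of $(U^t,V^t)$, which has finite length.

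\emph{Step 2: summing the identity.} Let $\lambda^t_e$ be the logarithm of the entry of $(U^t,V^t)$ at position $e$. Take $t_0$ so large that $c_e^t\ge c>0$ and $\lambda^t_e\le0$ for $e\in\mathcal N$ and $t\ge t_0$. In \eqref{eq:star}, use $1-e^{-x}\le x$ on $\mathcal N$ and $1-e^{-x}=x+O(\ell^2)$ elsewhere. Then use \eqref{eq:incr} and $\Ut-U=\Delta U+U\diag(s)+O(\ell^2)$. This gives
\begin{multline*}
0\le\sum_ec_e^t\Delta\lambda_e^t+\ip{XV^{*T}\diag(s^t)}{A}-\ip{\diag(s^t)U^{*T}X}{B}\\
-\ip{(\Delta U^t+U^*\diag(s^t))V^*}{AV^*}+\ip{\diag(q^t)(V^*)^{\circ(z-1)}}{B}+o(\ell_t).
\end{multline*}
Sum over $t_0\le t<T$. By \eqref{eq:length}, the errors add up to $o(\log T)$. The term with $\Delta U^t$ telescopes to $O(1)$. So do the terms with $e\notin\mathcal N$, after $c_e^t$ is replaced by its limit at a further cost of $o(\ell_t)$. By \eqref{eq:incr} and \eqref{eq:q},
\[
\sum_ts_k^t\sim\frac{\log T}{z},\qquad \sum_tq_k^t\sim\frac{\nu_k\log T}{z}.
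\]
Moreover $-\ip{U^{*T}X}{B}=\ip{X}{AV^*}=\ip{U^*V^*}{AV^*}$, because $(A,B)\in\T$ and $\nabla f=0$. Therefore
\[
0\le\sum_{t_0\le t<T}\sum_{e\in\mathcal N}c_e^t\Delta\lambda_e^t+\frac{J(A,B)+o(1)}{z}\log T .
\]

\emph{Step 3: the vanishing entries.} Let $Z_t=-\sum_{e\in\mathcal N}c_e^t\lambda_e^t\ge0$. Summation by parts gives
\[
Z_T\le\frac{J(A,B)+o(1)}{z}\log T+C\sum_{t_0\le t<T}\ \max_{e\in\mathcal N}|\Delta c_e^t|\,Z_{t+1}.
\]
Increase $t_0$ so that the last term is at most $\frac12\max_{t_0\le t\le T}Z_t$. Suppose $J(A,B)<0$. Then the first term is bounded above, so $Z_t$ is bounded. The right side then tends to $-\infty$, which contradicts $Z_T\ge0$. \qed

\section{Proof of Theorem \ref{thm:zeros}}\label{app:zeros}
Take the limit balanced, and here let $G=\Wb^T\Wb$ and $P=\Hb\Hb^T$. Since $\nabla f=0$, we have $\Wb^TX\Hb^T=GP$. Eliminating $\Theta$ from \eqref{eq:kkt} gives
\begin{equation}\label{eq:mix}
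\Hb^{\circ(z-1)}\Hb^T-GP=\Gamma\Hb^T-\Wb^T\Lambda .
\end{equation}
By complementarity, the right side has zero diagonal.

Let $z=1$ and suppose $\Hb>0$. Then $\Gamma=0$, and \eqref{eq:mix} gives $(GP)_{kl}\ge\|\bar h_l\|_1=(GP)_{ll}$ for all $k,l$. Hence $\tr\big((GP)^2\big)\ge(\tr GP)^2$. But the non-zero eigenvalues of $GP$ are the squared non-zero singular values of $\Wb\Hb$. There are at least two of them, so $\tr\big((GP)^2\big)<(\tr GP)^2$, a contradiction.

Let $z=2$ and suppose $\bar w_l>0$. The left side of \eqref{eq:mix} is $(I-G)P$. Column $l$ of $\Lambda$ vanishes, so column $l$ of $P$ is a non-zero vector $p\ge0$ with $Gp\le p$. Row $l$ of the symmetric non-negative matrix $G$ is positive, so $G$ is irreducible. By the Perron--Frobenius theorem, its largest eigenvalue is simple and has a positive eigenvector. Pairing this eigenvector with $Gp\le p$ shows that the eigenvalue is at most $1$. Thus $I-G$ is positive semi-definite with a kernel of dimension at most one. The trace of \eqref{eq:mix} gives $\tr\Hb^T(I-G)\Hb=0$, so every column of $\Hb$ lies in that kernel. This contradicts $\rank\Hb\ge2$. \qed

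\section{Reduced Dynamics near Exact Factorizations}
Theorems \ref{thm:vertex} and \ref{thm:two} rest on the following lemma. It replaces each step by a linear function of $q$, up to errors whose partial sums are small.

\begin{lemma}\label{lem:reduce}
Let $\F$ be a compact set of normalized, exact, independent factorizations. Among normalized pairs, $\F$ has a neighborhood $\mathcal U$, not depending on $\kappa$ or $\tau$, with a continuous matrix function $\Xi$ on it, such that the following hold.

(i) On $\mathcal U$, $\|X-UV\|_F\le C\,\mathcal D(U,V)$.

(ii) On $\F$, $(a,b,s)=\Xi q$ is the unique solution of
\begin{gather}
(U\odot a,V\odot b)\in\T(U,V),\qquad s_k=-\textstyle\sum_jV_{kj}^zb_{kj},\label{eq:S1}\\
\ip{XV^T\odot a}{A}+\ip{U^TX\odot b}{B}-\ip{(U\odot a)V}{AV}
=-\ip{\diag(q)V^{\circ(z-1)}}{B},\label{eq:S2}
\end{gather}
where \eqref{eq:S2} is required for all $(A,B)\in\T(U,V)$.

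(iii) If $L_{t_0}$ is small enough and $(U^t,V^t)\in\mathcal U$ for $t_0\le t\le t_1$, then
\[
(a^t,b^t,s^t)=\Xi(U^t,V^t)q^t+\epsilon^t,\qquad
\Big\|\sum_{t=t_0}^{t_1}\epsilon^t\Big\|\le C\sqrt{L_{t_0}} .
\]
\end{lemma}
\begin{proof}
(i) By compactness, it is enough to work near one point of $\F$. By independence, the differential of the product, restricted to the positive positions of that point, maps onto the tangent space of $\mathcal M$ at $X$. The residual $R=UV-X$ is within $O(\|R\|_F^2)$ of this tangent space. So the entries of $\nabla f$ at the positive positions have norm at least $c\|R\|_F$.

(ii) The linear system for $(a,b)$ has $\operatorname{codim}\T+\dim\T$ equations and is therefore square. Let $(a,b)$ solve it with $q=0$, and take $(A,B)=(U\odot a,V\odot b)$. By \eqref{eq:ls}, the first and third terms of \eqref{eq:S2} have a non-negative sum. Hence $V\odot b=0$. Then $(U\odot a)V=0$, so the first term vanishes and $U\odot a=0$. Thus $(a,b)$ is supported on the zero positions. There $(A,B)$ can be chosen freely, so \eqref{eq:S2} gives $(a,b)=0$.

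(iii) Let $\mathcal R(U,V)$ send $(a,b)$ to the pair formed by $(U\odot a)V+U(V\odot b)$ and the functional on the left of \eqref{eq:S2}, composed with the projector onto $\T(U,V)$. It is smooth in $(U,V)$ and injective on $\F$, so it has a smooth left inverse $\mathcal R^+$ nearby. Let $\mathcal Qq$ be the functional on the right of \eqref{eq:S2}, composed with the same projector. Define $\Xi$ by $(a,b)=\mathcal R^+(0,\mathcal Qq)$ and the formula for $s$ in \eqref{eq:S1}.

Along the run, $R^t=O(\ell_t)$ by (i) and Lemma \ref{lem:steps}. By \eqref{eq:upd}, \emph{all} entries of $a^t$ and $b^t$ are then $O(\ell_t)$. The projectors onto $\T(\Ut,V)$ and $\T(U,V)$ differ by $O(\ell_t)$. Expanding $\Ut\Vt-UV$ and \eqref{eq:star} therefore gives
\[
\mathcal R\,(a^t,b^t)=(\Delta R^t,\mathcal Qq^t)+O(\ell_t^2),
\]
and the formula for $s^t$ also holds up to $O(\ell_t^2)$. So $\epsilon^t=\mathcal C(U^t,V^t)\Delta R^t+O(\ell_t^2)$, with $\mathcal C$ Lipschitz. Now sum by parts. The boundary terms are $O(\sqrt{L_{t_0}})$, and the remaining terms are $O(\sum\ell_t^2)=O(L_{t_0})$.
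\end{proof}

\section{Proof of Theorem \ref{thm:vertex}}\label{app:vertex}
The first claim follows from Theorem \ref{thm:prior}. For the others, apply Lemma \ref{lem:reduce} to the normalized vertex, and let $\Xi^*$ be the value of $\Xi$ there.

At a vertex, \eqref{eq:S1} forces $a_{ik}=s_k$ and $b_{kj}=-s_k$ at all positive positions. Taking $(A,B)=(UE_{kk},-E_{kk}V)$ in \eqref{eq:S2} gives $s=\Omega^{-1}q$. For $q=\nu$ we have $s=\one$, and \eqref{eq:S2} becomes
\[
J(A,B)=\ip{XV^T\odot(1-a)}{A}-\ip{U^TX\odot(1+b)}{B},
\]
with $J$ as in \eqref{eq:J}. The right side involves only zero positions. By uniqueness of the multipliers,
\begin{equation}\label{eq:exps}
a_{ik}-s_k=-\frac{\Lambda_{ik}}{(X\Hb^T)_{ik}},\qquad
b_{kj}+s_k=-\frac{\Gamma_{kj}}{(\Wb^TX)_{kj}}\qquad(q=\nu).
\end{equation}
For a run converging to the vertex, the stated exponents follow from \eqref{eq:incr}, \eqref{eq:q}, \eqref{eq:exps} and Lemma \ref{lem:reduce}(iii).

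It remains to find an open set of such runs. Call the entries of $(U^t,V^t)$ at the zero positions the \emph{small} entries. Let $y$ be $\log(q/\nu)$ minus the multiple of $\one$ that makes $\nu^Ty=0$. This is an $\Omega$-orthogonal projection. By \eqref{eq:exps}, there is $\varepsilon>0$ such that, when $\|y\|_\Omega\le2\varepsilon$, the step $\Xi^*q$ lowers the logarithm of every small entry by at least $c|q|$. In the same range,
\[
y^Tq\ge c|q|\|y\|_\Omega^2,
\]
because $q$ is proportional to $\nu\odot e^y$ and $\sum\nu_ky_ke^{y_k}=\sum\nu_ky_k(e^{y_k}-1)$.

Fix $\eta>0$ much smaller than $\varepsilon^2$. At the vertex, the map sending $(U,V)$ to its product, its small entries and the numbers $\|v_k\|_z^z$ has an injective differential. So there is a closed ball $\mathcal B\subset\mathcal U$ about the vertex on which $\|\Xi-\Xi^*\|\le\eta$, and in which the vertex is the only exact point whose small entries vanish. By compactness, every point of $\mathcal B$ whose residual and small entries are sufficiently close to zero lies in the ball of half the radius.

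Start with $\|y^0\|_\Omega<\varepsilon/2$, with $(U^0,V^0)$ very close to the vertex, and with $q^0$ very small. These starts form a non-empty open set, on which $L_0$ is as small as we wish. Let $\hat y^t$ be $y^t$ with the accumulated errors $\epsilon^t$ removed. While the run stays in $\mathcal B$ and $\|\hat y^t\|_\Omega\le\varepsilon$, we have $\|\hat y^t-y^t\|_\Omega\le\eta$ and
\[
\Delta\|\hat y^t\|_\Omega^2\le-2z(y^t)^Tq^t+C\eta|q^t|\le|q^t|\big(-c\|\hat y^t\|_\Omega^2+C\eta\big).
\]
So the bound $\|\hat y^t\|_\Omega\le\varepsilon$ persists. The logarithm of each small entry is then at most its initial value plus
\[
C\sqrt{L_0}-c\sum_{i<t}|q^i| .
\]
The iterates thus stay in the ball of half the radius. Their steps are $O(\sqrt{L_0})$, so by induction they never leave $\mathcal B$.

Finally, $\log q^t\to-\infty$ and Lemma \ref{lem:reduce}(iii) imply $\sum|q^t|=\infty$, so the small entries tend to zero. The residual tends to zero by Lemma \ref{lem:reduce}(i). Hence the run converges to the vertex. \qed

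\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Let $\sigma=1$ in case (a) and $\sigma=-1$ in case (b). Every statement below also holds with the indices $1$ and $2$ exchanged.

\emph{Step 1: coordinates.} Permute $X$ so that its first two rows and first two columns are the extreme ones, and its leading $2\times2$ block $X_\square$ has positive determinant. In an exact factorization $U_\square V_\square=X_\square$, and the other rows of $U$ and columns of $V$ are fixed positive combinations of the first two. The normalized exact factorizations form two disjoint compact sets, exchanged by swapping the atoms. Let $\F$ be the one with $\det U_\square,\det V_\square>0$.

On $\F$, only $U_{12},V_{12},U_{21},V_{21}$ can vanish. Since $d,m\ge3$, it follows that $G_{12},P_{12}>0$. Since $X_{12}>0$, the entries $U_{12}$ and $V_{12}$ do not vanish together. We have $\T=\{(-UM,MV):M\in\R^{2\times2}\}$, and a vanishing $U_{12}$ or $V_{12}$ moves by a non-zero multiple of $M_{12}$. So every point of $\F$ is independent.

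Apply Lemma \ref{lem:reduce} to the union of the two sets. By compactness, there is $\varepsilon_0$ such that every normalized pair with $f<\varepsilon_0$ lies in $\mathcal U$. Lemmas \ref{lem:steps} and \ref{lem:reduce}(i) then prove the last claim of the theorem. Now assume $W^tH^t\to X$. The steps tend to zero, so after swapping the atoms if necessary, $(U^t,V^t)$ approaches $\F$. Define
\[
y_1=\log\frac{V_{12}U_{22}}{V_{11}U_{12}},\qquad y_2=\log\frac{V_{21}U_{11}}{V_{22}U_{21}} .
\]
The set $\F$ is parametrized by $\alpha=U_{12}/U_{22}\in[0,X_{12}/X_{22}]$ and $U_{21}/U_{11}\in[0,X_{21}/X_{11}]$. On it,
\[
e^{y_1}=\frac{X_{12}-\alpha X_{22}}{\alpha(X_{11}-\alpha X_{21})},
\]
which decreases from $\infty$ to $0$. So $y$ is a homeomorphism from $\F$ to $[-\infty,\infty]^2$, and it is continuous near $\F$. We must show that $\sigma y_1^t\to\infty$ and $\sigma y_2^t\to\infty$.

\emph{Step 2: the reduced equations.} At a positive point of $\F$, write the solution in Lemma \ref{lem:reduce}(ii) as $(U\odot a,V\odot b)=(-UM,MV)$. The corresponding increment of $y_1$ is $\dot y_1=b_{12}-b_{11}+a_{22}-a_{12}$, and
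\[
M_{12}=\mu_1\dot y_1,\qquad
\mu_1=\Big(\frac{\det V_\square}{V_{11}V_{12}}+\frac{\det U_\square}{U_{12}U_{22}}\Big)^{-1}=O(e^{-|y_1|}).
\]
For $(A,B)=(-UM',M'V)$, the left side of \eqref{eq:S2} is the symmetric form
\begin{multline*}
g(M,M')=\Big\langle\frac{XV^T}{U},UM\odot UM'\Big\rangle+\Big\langle\frac{U^TX}{V},MV\odot M'V\Big\rangle\\
-\ip{UMV}{UM'V}.
\end{multline*}
By \eqref{eq:ls}, $g(M,M)\ge c\|M\|_F^2$. Direct substitution gives
\begin{gather*}
g(E_{kk},E_{ll})=\Omega_{kl},\qquad g(E_{12},E_{21})=-G_{12}P_{12},\\
g(E_{12},E_{11})=G_{12}P_{22},\qquad g(E_{12},E_{22})=G_{11}P_{12}.
\end{gather*}
Up to a function continuous on $\F$, $g(E_{12},E_{12})$ equals
\[
(XV^T)_{12}U_{11}^2/U_{12}+(U^TX)_{12}V_{22}^2/V_{12}.
\]
Define
\begin{gather*}
\eta^{(1)}=\Omega^{-1}\binom{G_{12}P_{22}}{G_{11}P_{12}},\qquad F_1=E_{12}-\diag(\eta^{(1)}),\\
\beta_1=\ip{v_1^{\circ(z-1)}}{v_2},\qquad \xi^{(1)}=\eta^{(1)}-\binom{\beta_1}{0}.
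\end{gather*}
Then $F_1$ and $F_2$ are $g$-orthogonal to the diagonal matrices. Testing \eqref{eq:S2} with $E_{kk}$ gives $M=\sum_l\mu_l\dot y_lF_l-\diag(\Omega^{-1}q)$. Testing it with $F_k$, and using \eqref{eq:S1}, gives
\begin{equation}\label{eq:slow}
\sum_lS_{kl}\dot y_l=q^T\xi^{(k)},\qquad s=\Omega^{-1}q+\sum_l\mu_l\dot y_l\,\xi^{(l)},
\end{equation}
where $S_{kl}=g(F_k,F_l)\mu_l$. By the formulas above, all coefficients extend continuously to $\F$. Moreover $S_{11}>0$ on $\F$, and $S_{12}=\mu_2=0$ when $y_2=\pm\infty$.

\emph{Step 3: signs.} We claim that on all of $\F$,
\begin{equation}\label{eq:signs}
\xi^{(1)}_2>0,\qquad \sigma\,\nu^T\xi^{(1)}>0 .
\end{equation}
The first inequality holds because $\Omega$ has negative off-diagonal entries, so $\Omega^{-1}>0$. For the second, $\nu=\Omega\one$ gives $\nu^T\xi^{(1)}=u_1^TX(v_2-\beta_1v_1)$. If $z=2$, this equals $G_{12}(1-P_{12}^2)>0$. If $z=1$, it equals $\sum_j(u_1^TX_j)(V_{2j}-V_{1j})$. Order the columns by their angle from $u_1$. Then $u_1^TX_j$ strictly decreases, because the columns have equal norms. The numbers $V_{2j}-V_{1j}$ sum to zero and change sign once, from negative to positive. So the sum is negative.

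\emph{Step 4: an interpolating curve.} Let $r^t=\log(q^t_1/q^t_2)$, so that $\Delta r^t=-z(s^t_1-s^t_2)$. By Lemma \ref{lem:reduce}(iii), $\sum\epsilon^t$ converges. Since $\log q^t\to-\infty$, it follows that $\sum|q^t|=\infty$. Add the corresponding tails of the error series to $(y^t,r^t)$, which changes them by $o(1)$. Then interpolate linearly, giving step $t$ the duration $|q^t|$.

This produces a polygonal curve $(y,r)$ on an unbounded time interval, with speed at most some $C_0$. By uniform continuity, it satisfies
\begin{equation}\label{eq:curve}
\begin{split}
\textstyle\sum_lS_{kl}y_l'&=p^T\xi^{(k)}+o(1),\\
r'&=-z\,p^T\zeta-z\textstyle\sum_l\mu_l\big(\xi_1^{(l)}-\xi_2^{(l)}\big)y_l'+o(1).
\end{split}
\end{equation}
Here $p=(e^r,1)^T/(1+e^r)$ and $\zeta=\Omega^{-1}(1,-1)^T=(\nu_2,-\nu_1)^T/\det\Omega$. The coefficients are evaluated at the point of $\F$ with coordinates $y$.

\emph{Step 5: $\|y\|\to\infty$.} The matrix $\Upsilon=[\xi^{(1)}\ \xi^{(2)}]$ has positive off-diagonal entries. So its largest eigenvalue has a positive unit eigenvector $\pi$, continuous on $\F$. Pairing with $\nu$ and using \eqref{eq:signs} shows that this eigenvalue has sign $\sigma$. Thus $\sigma\Upsilon\pi>0$. At late times, the continuous vector field $\omega=\sigma S^T\pi$ therefore satisfies
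\[
\omega(y)^Ty'=\sigma p^T\Upsilon\pi+o(1)\ge c_0>0 .
\]
The same computation with \eqref{eq:slow} shows that $\omega$ has no zero in $\R^2$.

We now use the classical closed transversal argument for planar fields. Suppose the curve returns arbitrarily late and arbitrarily close to some $y^*\in\R^2$. Choose a disc of radius $\delta$ about $y^*$ on which $\|\omega-\omega(y^*)\|\le c_0/(8C_0)$. Follow the curve for time $\delta/(2C_0)$ from a very close late visit, reaching a point $y^+$ of the disc. Let $y^-$ be a later, very close visit. Then
\[
\omega(y^*)^T(y^+-y^-)\ge\frac{c_0\delta}{3C_0}.
\]
So $\omega^T(y^+-y^-)>0$ on the whole segment from $y^-$ to $y^+$.

This segment and the curve from $y^+$ to $y^-$ form a closed polygon whose edges everywhere make an acute angle with $\omega$. Extract a simple closed polygon and round its corners, keeping this property. By the theorem of turning tangents, $\omega$ has winding number $\pm1$ along the resulting curve, and hence a zero inside it. This contradiction proves $\|y\|\to\infty$.

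\emph{Step 6: $r$ is bounded.} Fix $T,\varepsilon>0$. Consider a time window of length $T$ that starts with $|y_2|\ge R$. If $R$ is large enough and the window is late enough, we may freeze the coefficients of \eqref{eq:curve} at $y_2=\pm\infty$. Writing $\xi=\xi^{(1)}$, we get
\begin{equation}\label{eq:edge}
S_{11}y_1'=p^T\xi+O(\varepsilon),\qquad \big(\Phi(y_1)-r\big)'=z\,p^T\zeta+O(\varepsilon).
\end{equation}
The coefficients now depend only on $y_1$. The function $\Phi$ is a primitive of $-z\mu_1(\xi_1-\xi_2)$, and it is bounded because $\mu_1=O(e^{-|y_1|})$. By Step 5, either \eqref{eq:edge} or its mirror image holds in every late window.

Since $\zeta_1>0>\zeta_2$, there is $r_0$ such that $\operatorname{sign}(r)\,p^T\zeta\ge c$ when $|r|\ge r_0$. Over a late window that starts with $|r|\ge r_0+C_0T$, the change in $|r|$ is then at most $C-(c-C\varepsilon)T$. This is negative for small $\varepsilon$ and large $T$. Hence $r$ is bounded, and $p\ge c\one$.

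\emph{Step 7: conclusion.} In \eqref{eq:edge}, let $\varpi=-\zeta_2/\xi_2>0$, so that $\varpi\xi+\zeta=(\upsilon,0)^T$ for some $\upsilon$. Since $\nu^T\zeta=0$, we have $\nu_1\upsilon=\varpi\nu^T\xi$. Thus $\sigma\upsilon\ge c$ by \eqref{eq:signs}. Let $\Psi$ be a primitive of $\varpi S_{11}$, so that $c\le\Psi'\le C$. Then \eqref{eq:edge} gives
\[
\sigma\Big(\Psi(y_1)+\frac{\Phi(y_1)-r}{z}\Big)'=\sigma\upsilon p_1+O(\varepsilon)\ge c-C\varepsilon .
\]
Both $\Phi$ and $r$ are bounded. We can therefore choose new values of $\varepsilon$, $T$ and $R$ with the following property. In every late window that starts with $|y_2|\ge R$, the quantity $\sigma y_1$ increases by at least $1$, and likewise with the indices exchanged.

Sample the curve at multiples of $T$, late enough that $\|y\|_\infty\ge R+C_0T$. Whenever $|y_1|<R+C_0T$, we have $|y_2|\ge R$, so $\sigma y_1$ increases by at least $1$. Consequently, if $\sigma y_1$ ever exceeds $-R$, it eventually reaches $R$ and never falls below $R$ again. Otherwise $\sigma y_1\le-R$ at every sample. In both cases $|y_1|\ge R$ at all late samples, so $\sigma y_2\to\infty$. By symmetry, $\sigma y_1\to\infty$. \qed

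\end{document}
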